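# On the least confidence level of Theil's interval for the regression slope under heterogeneous errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theil's confidence interval for a regression slope is formed by two order statistics of the pairwise slopes, and its level is known when the errors are identically distributed. We determine its least level when the errors are only independent and continuous, and every pairwise slope is median unbiased. The least level equals the level of Tukey's interval, with the same indices, for a symmetric sample of size $n-1$. The equality is exact, and it holds at the nominal level $1-\alpha\ge 1/2$ once $n$ exceeds an absolute constant times $\log(1/\alpha)$. Some restriction of this kind is necessary. For every $n$, we prove that Kendall's statistic is dominated in the convex order by Wilcoxon's signed rank statistic, which gives explicit intervals valid at all sample sizes. No symmetry, moment or design assumptions are needed.

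## 1 Introduction

The confidence interval (CI) of Theil (1950) for the slope of a straight line inverts the trend test of Mann (1945), which is based on Kendall's tau. Its level is exact for independent and identically distributed (iid) errors. Tukey's CI for a center of symmetry inverts Wilcoxon's signed rank test. Both are described in Hollander and Wolfe (1999).

Tóth and Somorčík (2015) examined a hybrid of the two, in which the $N=\binom n2$ pairwise slopes are passed to Tukey's method as if they were a sample of size $N$. They showed that it undercovers, by simulation and by proofs for $n=4$ and, under extra conditions, $n=5$. Their work suggests two questions. Is there a correct way to combine Theil's slopes with Tukey's method? And how much confidence is guaranteed by the property that made the hybrid attractive, namely that each slope is centered at the true one?

The two questions have one answer. A sample of size $n-1$ has exactly $N$ Walsh averages, and the slopes should be treated as those averages. We prove that Wilcoxon's distribution for $n-1$ observations is least favorable for Kendall's statistic among all independent continuous errors that make each slope median unbiased. This holds for convex functions at every $n$, and for the tail probabilities themselves in a wide range.

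The closest model for our results is the theorem of Hoeffding (1956) that the binomial law is extremal, for convex functions and for tails, among sums of independent indicators with a given mean. For Kendall's tau, Daniels and Kendall (1947) bounded the variance for iid bivariate observations. For the two-sample Wilcoxon statistic, Birnbaum and Klose (1957) gave variance bounds and Pratt (1964) studied the asymptotic level under unequal dispersions. Han and Qian (2018) proved asymptotic normality and studied the bootstrap for a class of statistics, including Kendall's, under independent heterogeneous observations. Wilcox (1998) studied the Theil–Sen method under heteroscedasticity by simulation, and Romano and Tirlea (2024) gave asymptotically valid studentized trend tests for stationary sequences. Exact regression intervals of a different form are available for independent symmetric errors (Hartigan 1970). We know of no earlier determination of the least finite-sample level of Theil's interval, even for symmetric errors.

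Section 2 gives the model and Section 3 recalls the two intervals. Section 4 compares the two statistics for every $n$, and Section 5 contains the main result. Section 6 treats small samples and Section 7 a real life example. All proofs are in the Appendix.

## 2 The model

At fixed points $x_1<\dots<x_n$ we observe
$$Y_i=\beta_0+\beta_1x_i+\varepsilon_i,\qquad i=1,\dots,n.$$
The pairwise slopes are $S_{ij}=(Y_j-Y_i)/(x_j-x_i)$ for $i<j$, and $s_1\le\dots\le s_N$ are their ordered values.

**Condition 1.** The errors are independent, have continuous distribution functions $F_1,\dots,F_n$, and satisfy $P(\varepsilon_i<\varepsilon_j)=1/2$ for all $i\ne j$.

The last requirement says that $P(S_{ij}>\beta_1)=1/2$ for each pair. It holds for iid errors, and for errors symmetric about a common point with arbitrary shapes and scales. It also allows errors that are neither: on $[0,1]$, let some errors be uniform and let the others share any continuous law with mean $1/2$. It generally fails for unequal multiples of one skewed law.

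With $h_i=2F_i-1$, the requirement reads $Eh_i(\varepsilon_j)=0$.

## 3 Theil's and Tukey's confidence intervals

Write $K(y_1,\dots,y_m)=\sum_{a<b}\operatorname{sgn}(y_b-y_a)$, with $\operatorname{sgn}0=0$. Kendall's statistic at the true slope is $K=K(\varepsilon_1,\dots,\varepsilon_n)$. Exactly $(N-K)/2$ slopes lie below $\beta_1$. Hence, for $1\le l\le N/2$ and $t_l=N-2l+2$,
$$P\big(\beta_1\in(s_l,s_{N+1-l})\big)=1-P(K\ge t_l)-P(K\le -t_l).\tag{1}$$

Let $\delta_1,\delta_2,\dots$ be independent fair signs, and put
$$W=\sum_{k=1}^{n-1}k\delta_k,\qquad \sigma^2=\operatorname{Var}W=\frac{n(n-1)(2n-1)}6 .$$
Then $(W+N)/2$ has the null distribution of the signed rank statistic of $n-1$ observations. Tukey's CI for such a sample, running from the $l$-th smallest to the $l$-th largest Walsh average, has the level $1-2P(W\ge t_l)$.

The law of $W$ occurs in our model. If $U_1,\dots,U_n$ are independent, uniform on $(0,1)$ and independent of the signs, then
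$$\varepsilon_j=\delta_j(j+U_j)\quad\text{gives}\quad K=\sum_{j=2}^n(j-1)\delta_j\overset{d}{=}W.\tag{2}$$
The same law is approached by centered normal errors with standard deviations $\rho^j$ as $\rho\to\infty$.

## 4 A comparison valid for every $n$

We pass from $K$ to $W$ by replacing one error at a time, in the manner of Lindeberg. With signs independent of the errors, put
$$Z_i=\sum_{k=n-i+1}^{n-1}k\delta_k+K(\varepsilon_i,\dots,\varepsilon_n),$$
so that $Z_1=K$ and $Z_n=W$. For $i<j<k$ and real $y$, let $X_{ijk}(y)$ be $Z_i$ with $\varepsilon_i,\varepsilon_j,\varepsilon_k$ all replaced by $y$. Define
$$A_{ijk}=E[h_i(\varepsilon_j)h_k(\varepsilon_j)],\qquad \Delta_i=4\sum_{j,k:\ i<j<k}A_{ijk},\qquad \Delta=\sum_i\Delta_i,$$
and
$$\mathcal Lf(x)=f(x+3)-f(x+1)-f(x-1)+f(x-3).$$

**Theorem 1.** *Under Condition 1, all $A_{ijk}$ are nonnegative. For each $i<n$ and every function $f$,*
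$$Ef(Z_{i+1})-Ef(Z_i)=\frac{\Delta_i}{16}\,E\mathcal Lf(X_i),\tag{3}$$
*where the law of $X_i$ is a mixture, not depending on $f$, of the laws of the $X_{ijk}(y)$. The right side is read as zero if $\Delta_i=0$. Consequently, for a mixture $X^*$ of the laws of all the $X_{ijk}(y)$,*
$$Ef(W)-Ef(K)=\frac{\Delta}{16}\,E\mathcal Lf(X^*),\qquad\text{and}\qquad \operatorname{Var}K=\sigma^2-\Delta.\tag{4}$$

For iid errors $A_{ijk}=1/3$, and (4) returns the classical variance $n(n-1)(2n+5)/18$.

**Theorem 2.** *Under Condition 1, $Ef(K)\le Ef(W)$ for every $n$ and every convex $f$, with equality for the errors (2). In particular,*
$$P\big(\beta_1\in(s_l,s_{N+1-l})\big)\ \ge\ 1-2\inf_{x<t_l}\frac{E(W-x)_+}{t_l-x}.\tag{5}$$
*The least level of $(s_1,s_N)$ is exactly $1-2^{2-n}$.*

The right side of (5) can be computed from a table of Wilcoxon's distribution.

## 5 The least confidence level

The convex order does not imply an order of tail probabilities, and (5) is conservative in general. Our main result removes this loss.

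**Theorem 3.** *There is an absolute constant $c_*>0$ such that, under Condition 1,*
$$P(K\ge t)\le P(W\ge t)\qquad\text{whenever}\quad \sigma/2\le t\le c_*n^2 .$$
*Equality holds for the errors (2).*

**Theorem 4.** *There is an absolute constant $C_*$ with the following property. Let $0<\alpha\le1/2$ and $n\ge C_*\log(1/\alpha)$. Let $l$ be Tukey's index for $n-1$ observations, that is, the largest $l$ with $2P(W\ge t_l)\le\alpha$. Then, for every design,*
$$\min P\big(\beta_1\in(s_l,s_{N+1-l})\big)=1-2P(W\ge t_l)\ \ge\ 1-\alpha,$$
*where the minimum is over all errors satisfying Condition 1. No larger index guarantees the level $1-\alpha$.*

The classical critical value of Theil's 95% CI is asymptotic to $1.96\,\sigma/\sqrt3$, which also lies in the range of Theorem 3. The least level of that interval therefore tends to $2\Phi(1.96/\sqrt3)-1\approx74.2\%$. The interval of Theorem 4 encloses asymptotically $\sqrt3$ times as many slopes, and no fixed index can avoid this price.

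To see what the proof needs, take $f$ in (4) to be the indicator of $[t,\infty)$, where $t\equiv N\pmod 2$. Then
$$P(W\ge t)-P(K\ge t)=\frac{\Delta}{16}\big[P(X^*=t-3)-P(X^*=t+1)\big].\tag{6}$$
So we would like the point probabilities of $X^*$ to decrease near $t$. A normal approximation does not show this, since heterogeneous errors can produce arithmetic irregularities. The next theorem limits such irregularities in terms of the variance deficit $\Delta$. Those that remain can be smoothed away at a cost smaller than the gain from the deficit.

**Theorem 5.** *For each $a>0$ the following holds for all $n\ge n_0(a)$. Assume Condition 1, and let*
$$0\le\lambda\le 10^{-3}/n,\qquad a/n\le|\theta|\le\pi/2,\qquad |\theta|\Delta\le n^{7/4}.$$
*Then every $X=X_{ijk}(y)$ satisfies $|Ee^{(\lambda+\mathrm i\theta)X}|\le n^{-4}Ee^{\lambda X}$.*

## 6 The case of few data points

The restriction on $t$ in Theorem 3 cannot be dropped. For $n\ge4$, interchange $\varepsilon_2$ and $\varepsilon_3$ in (2). Then $K$ is distributed as $W$ with the term $2\delta_2$ omitted, and
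$$P(K\ge N-4)=\frac4{2^{n-1}}>\frac3{2^{n-1}}=P(W\ge N-4).$$
For $n=8$, Tukey's 95% index is $l=3$. Its level in Wilcoxon's table is $95.31\%$, but these errors give $93.75\%$. Thus Theorem 4 needs some restriction on $n$.

**Table 1.** Indices $l$ for the nominal level 95%.

| Number of data $n$ | 7 | 8 | 9 | 10 |
|---|---|---|---|---|
| Theil's index for iid errors | 4 | 6 | 9 | 12 |
| Tukey's index for $n-1$ observations | 1 | 3 | 4 | 6 |
| Index guaranteed by (5) | 1 | 2 | 3 | 4 |

The best index valid under Condition 1 lies between the last two rows. It is $1$ for $n=7$ and, by the example above, $2$ for $n=8$. For $n\le6$ no index is valid, by Theorem 2.

## 7 A real life example

Tóth and Somorčík (2015) analyze five years of a cloud seeding experiment and obtain Theil's CI $(s_1,s_{10})=(-0.15,0.04)$. Its level for iid errors is $1-2/5!\approx98.3\%$. If the error distribution may change from year to year subject to Condition 1, Theorem 2 shows that the level is at least $87.5\%$, and that this value is attained.

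## 8 Conclusions

Theil's slopes and Tukey's method can be combined correctly by using Wilcoxon's table for $n-1$ observations to select two ordered slopes. For $n\ge C_*\log(1/\alpha)$, this gives the narrowest interval $(s_l,s_{N+1-l})$ with a fixed index that is valid under Condition 1.

Our proof gives no numerical value of $C_*$. For a guarantee at a particular sample size one should use (5). It remains open to list all the sample sizes at which Tukey's 95% index fails.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Theorem 1

Fix $i$, and put $m=n-i$ and $Df(x)=f(x+1)-f(x-1)$. Let $G$ be $Z_i$ without the terms involving $\varepsilon_i$. Let $y_1<\dots<y_m$ be the ordered values of $\varepsilon_{i+1},\dots,\varepsilon_n$. If exactly $r$ of them lie below $\varepsilon_i$, then $Z_i=G+m-2r$. Hence
$$f(Z_i)=f(G-m)+\sum_{r=1}^m1\{\varepsilon_i<y_r\}\,Df(G+m+1-2r).$$
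Integrate over $\varepsilon_i$, using $P(\varepsilon_i<y)=\frac12+\frac12h_i(y)$. The terms without $h_i$ telescope to $\frac12f(G-m)+\frac12f(G+m)$, which has expectation $Ef(Z_{i+1})$. If $y_r=\varepsilon_j$, then $m+1-2r=\sum_{v>i}\operatorname{sgn}(\varepsilon_v-\varepsilon_j)$. When this sum is added to $G$, the comparisons of $\varepsilon_j$ with $\varepsilon_v$ cancel for $i<v<j$ and double for $v>j$. Therefore
$$Ef(Z_i)-Ef(Z_{i+1})=\frac12\sum_{j>i}E\Big[h_i(\varepsilon_j)\,Df\Big(G_j+2\sum_{k>j}\operatorname{sgn}(\varepsilon_k-\varepsilon_j)\Big)\Big],$$
where $G_j$ is $G$ without the terms involving $\varepsilon_j$.

The argument of $Df$ is a nonincreasing step function of $\varepsilon_j$. As $\varepsilon_j$ passes $\varepsilon_k$, it drops from $X+2$ to $X-2$, where
$$X=G_j+2\sum_{v>j,\ v\ne k}\operatorname{sgn}(\varepsilon_v-\varepsilon_k)=X_{ijk}(\varepsilon_k).$$
Since $Df(X+2)-Df(X-2)=\mathcal Lf(X)$, the factor $Df(\cdots)$ equals a term independent of $\varepsilon_j$ minus
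$$\sum_{k>j}1\{\varepsilon_j>\varepsilon_k\}\,\mathcal Lf\big(X_{ijk}(\varepsilon_k)\big).$$
The independent term contributes nothing, because $Eh_i(\varepsilon_j)=0$. With $\omega_{ij}(y)=E[h_i(\varepsilon_j)1\{\varepsilon_j>y\}]$ we obtain
$$Ef(Z_{i+1})-Ef(Z_i)=\frac12\sum_{j,k:\ i<j<k}\int\omega_{ij}(y)\,E\mathcal Lf\big(X_{ijk}(y)\big)\,dF_k(y).$$
We have $\omega_{ij}\ge0$, since $h_i$ is nondecreasing and $Eh_i(\varepsilon_j)=0$. Also
$$\int\omega_{ij}\,dF_k=E[h_i(\varepsilon_j)F_k(\varepsilon_j)]=A_{ijk}/2.$$
So $A_{ijk}\ge0$, and the total weight is $\Delta_i/16$. This proves (3). Summing over $i$ gives the first part of (4). For the variance, take $f(x)=x^2$, for which $\mathcal Lf=16$, and note that $EK=0$. ∎

### Proof of Theorem 2

A convex $f$ has $\mathcal Lf\ge0$, so (4) gives the convex order. By Markov's inequality, for $x<t_l$,
$$P(K\ge t_l)\le \frac{E(K-x)_+}{t_l-x}\le \frac{E(W-x)_+}{t_l-x}.$$
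The same holds for $-K$, since the errors $-\varepsilon_i$ satisfy Condition 1. Now (1) gives (5). For $l=1$, the choice $x=N-2$ bounds each tail by $P(W=N)=2^{1-n}$, and the errors (2) attain this bound. ∎

### Two elementary estimates

For a fair sign $\delta$ and real numbers with $|\lambda\gamma|\le1/2$,
$$\frac{|Ee^{(\lambda+\mathrm i\theta)\gamma\delta}|}{Ee^{\lambda\gamma\delta}}=\Big(1-\frac{\sin^2\theta\gamma}{\cosh^2\lambda\gamma}\Big)^{1/2}\le \exp\Big(-\frac{\sin^2\theta\gamma}{3}\Big).\tag{7}$$
If $k$ runs over $q\ge2$ consecutive integers and $0<|\theta|\le\pi/2$, then summing a geometric series gives
$$\sum_k\sin^2k\theta\ \ge\ \frac12\Big(q-\Big|\frac{\sin q\theta}{\sin\theta}\Big|\Big)\ \ge\ cq\min(q^2\theta^2,1).\tag{8}$$

### Proof of Theorem 3

We use Theorem 5, which is proved independently below, the Berry–Esseen theorem for independent summands, and the following two published results.

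* **Cumulant bound** (Féray, Méliot and Nikeghbali 2016, Chapter 9). If $N$ random variables bounded in absolute value by $1$ have a dependency graph of maximal degree $D$, then the $r$-th cumulant of their sum is at most $2^{r-1}r^{r-2}N(D+1)^{r-1}$ in absolute value.
* **Esseen's concentration inequality** (Petrov 1995, Chapter 1). For any random variable $V$ and $\lambda>0$, we have $\sup_xP(x\le V\le x+1/\lambda)\le C\lambda^{-1}\int_{-\lambda}^{\lambda}|Ee^{\mathrm i\theta V}|\,d\theta$.

Suppose the theorem is false. Then there is a sequence of models and thresholds with
$$t\ge\sigma/2,\qquad t/n^2\to0,\qquad P(K\ge t)>P(W\ge t).\tag{9}$$
Necessarily $n\to\infty$, and $\Delta>0$ by (4). Rounding $t$ upwards, we may assume that $t\equiv N\pmod2$.

Below, $V$ denotes any of the variables $Z_i$ and $X_{ijk}(y)$, and all estimates are uniform in $V$. Put $\Lambda_V(\zeta)=\log Ee^{\zeta V}$.

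*Step 1: generating functions.* Count $k\delta_k$ as $k$ copies of $\delta_k$. Then $V$ is a sum of $N$ variables bounded by $1$, with a dependency graph of degree less than $2n$. By the cumulant bound, $\Lambda_V$ is analytic on a disc $|\zeta|\le c/n$, where
$$|\Lambda_V'''(\zeta)|\le Cn^4.\tag{10}$$

Let $\mu$ be real with $n\mu\to0$. For $f(x)=e^{\mu x}$ we have $\mathcal Lf=4\sinh\mu\,\sinh2\mu\cdot f$. Moreover $|X_{ijk}(y)-Z_i|\le6n$ and $\Delta_i\le2n^2$. So (3) gives
$$\Lambda_{Z_{i+1}}(\mu)-\Lambda_{Z_i}(\mu)=(1+o(1))\Delta_i\mu^2/2.$$
For $V=Z_i$ or $V=X_{ijk}(y)$, put $\Delta_V=\sum_{i'\ge i}\Delta_{i'}$. Then $0\le\Delta_V\le\Delta=\Delta_K$, and summation yields
$$\Lambda_W(\mu)-\Lambda_V(\mu)=(1+o(1))\Delta_V\mu^2/2+o(1).\tag{11}$$

*Step 2: tilting.* Choose $\lambda>0$ so that $\Lambda_W'(\lambda)=\sum_kk\tanh k\lambda=t$. By (9), $n\lambda\to0$ and $t=(1+o(1))\lambda\sigma^2$. Put
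$$z=\lambda\sigma,\qquad \Gamma=e^{\Lambda_W(\lambda)-\lambda t}.$$
Then $z\ge t/\sigma\ge1/2$ and $z=o(\sqrt n)$.

The tilted law of $V$ is its law reweighted by $e^{\lambda V}/Ee^{\lambda V}$. Let $\varphi_V$ be the characteristic function of $V-t$ under this law.

Under its tilted law, $W$ is a sum of independent terms bounded by $n$, with total mean $t$ and variance $(1+o(1))\sigma^2$. The Berry–Esseen error is $O(n^{-1/2})=o(1/z)$, so the interval $[t,t+1/\lambda]$ has tilted probability at least $c/z$. By (7), (8) and Fourier inversion, each point has tilted probability at most $C/\sigma$. Therefore
$$P(W\ge t)\ge c\Gamma/z,\qquad P(W=x)\le C\Gamma e^{\lambda(t-x)}/\sigma.\tag{12}$$

*Step 3: the deficit is small.* We first show that $\Delta=o(\sigma^2)$. Otherwise $\Delta\ge\rho\sigma^2$ along a subsequence, for some $\rho>0$, and after passing to a further subsequence one of two cases occurs.

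* If $z\to\infty$, then (11) gives $P(K\ge t)\le e^{\Lambda_K(\lambda)-\lambda t}\le\Gamma e^{-\rho z^2/3}$. This contradicts (9) and (12).
* If $z\to z_0<\infty$, we may assume by (10) that $K/\sigma$ converges to a centered normal law, possibly degenerate, with variance at most $1-\rho$. But $W/\sigma$ converges to $N(0,1)$ and $t/\sigma\to z_0>0$. This contradicts (9).

Since $\operatorname{Var}Z_i=\sigma^2-\Delta_{Z_i}$ and $|X_{ijk}(y)-Z_i|\le6n$, every $V$ now has variance $(1+o(1))\sigma^2$. By (10), also $\Lambda_V''(\lambda)=(1+o(1))\sigma^2$. Taylor's formula and (10) give an absolute constant $a>0$ such that
$$|\varphi_V(\theta)|\le e^{-\sigma^2\theta^2/4}\qquad\text{for }|\theta|\le a/n.\tag{13}$$

By (13) and Esseen's inequality, the tilted law of $K$ gives mass at most $C/z$ to each interval of length $1/\lambda$. Summing over consecutive such intervals,
$$P(K\ge t)\le Ce^{\Lambda_K(\lambda)-\lambda t}/z.$$
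Together with (9) and (12), this shows that $\Lambda_W(\lambda)-\Lambda_K(\lambda)\le C$. Hence, by (11),
$$\Delta\lambda^2=O(1),\qquad e^{\Lambda_V(\lambda)-\lambda t}\ge c\Gamma.\tag{14}$$

In particular, $\Delta\lambda/\sigma=(\Delta\lambda^2\cdot\Delta/\sigma^2)^{1/2}\to0$. For fixed real $s$, apply (11) at $\lambda$ and at $\lambda+s/\sigma$, and apply (10) to $W$. This gives
$$\Lambda_V(\lambda+s/\sigma)-\Lambda_V(\lambda)-st/\sigma\to s^2/2 .$$
So the tilted law of $(V-t)/\sigma$ converges to $N(0,1)$ for any choice of $V$ along the sequence. Thus, uniformly in $V$,
$$\varphi_V(s/\sigma)\to e^{-s^2/2}.\tag{15}$$

*Step 4: smoothing.* Put $b=\lceil\Delta n^{-13/8}\rceil$. Let $B$ be the sum of 32 independent variables, each uniform on $\{0,2,\dots,2(b-1)\}$ and independent of everything else. Note that $B=0$ if $b=1$. By (14) and $\lambda\ge1/(2\sigma)$,
$$0\le B\le64\Delta n^{-13/8}=o(1/\lambda),$$
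and this bound is also $o(\sigma)$.

Let $X=X_{ijk}(y)$ and $\zeta=\lambda+\mathrm i\theta$. Almost surely exactly three of the $N$ terms of $X$ vanish, so $X+B\equiv t+1\pmod2$. Fourier inversion gives
$$P(X+B=t-3)-P(X+B=t+1)=\frac{e^{\Lambda_X(\lambda)-\lambda t}}{\pi}\int_{-\pi/2}^{\pi/2}(e^{3\zeta}-e^{-\zeta})\,\varphi_X(\theta)\,Ee^{\zeta B}\,d\theta.$$

On $|\theta|\le a/n$ we have $e^{3\zeta}-e^{-\zeta}=4\zeta(1+o(1))$. Substitute $\theta=s/\sigma$, so that $\zeta=\lambda(1+\mathrm is/z)$ with $z\ge1/2$. By (13), (15) and dominated convergence, this part of the integral equals
$$\frac{4\lambda}{\sigma}\big(\sqrt{2\pi}+o(1)\big).$$

On $|\theta|>a/n$ the integrand is $O(n^{-4})$. If $|\theta|\Delta\le n^{7/4}$, this follows from Theorem 5. Otherwise $b|\theta|>n^{1/8}$, and
$$|Ee^{\zeta B}|=\Big|\frac{e^{2b\zeta}-1}{b(e^{2\zeta}-1)}\Big|^{32}\le\Big(\frac{C}{b|\theta|}\Big)^{32}=O(n^{-4}).$$
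Since $\lambda/\sigma\ge1/(2\sigma^2)\ge n^{-3}$, the first part of the integral dominates. By (14),
$$P(X+B=t-3)-P(X+B=t+1)\ge c\Gamma n^{-3}.$$

This bound is uniform, so it also holds for the mixture $X^*$. Applying (6) at $t-B$ and averaging over $B$ gives
$$P(W+B\ge t)-P(K+B\ge t)\ge c\Gamma\Delta n^{-3}.$$
On the other hand, (12) gives
$$P(W+B\ge t)-P(W\ge t)\le C(b-1)\Gamma/\sigma\le C\Gamma\Delta n^{-25/8}.$$
For large $n$ it follows that $P(K\ge t)\le P(K+B\ge t)<P(W\ge t)$, which contradicts (9). ∎

### Proof of Theorem 4

Let $t$ be the smallest point of $N+2\mathbb Z$ with $2P(W\ge t)\le\alpha$. From $P(W\ge x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$ we get
$$t\le\sigma\sqrt{2\log(2/\alpha)}+2\le 2n^2/\sqrt{C_*}+2 .$$
If $C_*$ is large, then $n\ge C_*\log 2$ is large, and this bound is at most $\min(N,c_*n^2)$. Also $P(W\ge\sigma/2)\to1-\Phi(1/2)>1/4$, so $t>\sigma/2$.

Thus $t=t_l$ lies in the range of Theorem 3. Apply that theorem to the errors $\varepsilon_i$ and to $-\varepsilon_i$, and use (1). The errors (2) attain the resulting bound, and they give a level below $1-\alpha$ for every larger index. ∎

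### Proof of Theorem 5

Constants may now depend on $a$, and $n$ is large. By conjugation we may take $\theta>0$.

The variable $X$ is the sum of two independent parts. One is a sum of signs with $i-1$ consecutive integer coefficients. If $i\ge n/2$, then (7) and (8), applied to this part, prove the claim.

So let $i<n/2$. It suffices to treat the other part $K'$, which is Kendall's statistic of a sequence of $m$ entries, $n/2<m\le n$. Three entries are constant, and the others satisfy Condition 1. From now on $j$ and $v$ denote arbitrary positions in this sequence. Write $\widetilde P$ for $P$ reweighted by $e^{\lambda K'}/Ee^{\lambda K'}$. We must show that $|\widetilde Ee^{\mathrm i\theta K'}|\le n^{-4}$.

**a) The case $\pi/2-\theta\le10^{-3}/n$.** Break the ties among the constant entries by their positions, which only adds a constant to $K'$. Then $\mathrm i^{K'}$ is a constant multiple of the product of all the comparison signs.

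For an even number of strictly ordered entries, this product is the Pfaffian of the matrix of comparison signs (de Bruijn 1955). Indeed, both sides equal $1$ for increasing entries and alternate under permutations. If $m$ is odd, we append an entry $+\infty$ in this formula. Thus $\mathrm i^{K'}$ is a linear combination of products of signs along perfect matchings.

Expand $\mathrm i^{K'}(K')^p$. Each term is a matching product multiplied by $p$ further signs. Mark the entries occurring in these $p$ signs, the constants and the appended entry. At most $2p+4$ entries are marked. If $p\le n/10$, some matched pair contains no marked entry. Its sign has mean zero and is independent of the rest of the term. Hence
$$E[\mathrm i^{K'}(K')^p]=0\qquad\text{for }0\le p\le n/10 .$$

Put $w=\lambda-\mathrm i(\pi/2-\theta)$, so that $|wK'|\le10^{-3}n$. Then
$$|Ee^{(\lambda+\mathrm i\theta)K'}|=|E[\mathrm i^{K'}e^{wK'}]|\le\sum_{p>n/10}\frac{(10^{-3}n)^p}{p!}\le2\Big(\frac e{100}\Big)^{n/10}.$$
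Since $Ee^{\lambda K'}\ge e^{-10^{-3}n}$, the claim follows.

**b) The case $\pi/2-\theta>10^{-3}/n$.** Put $u=\min(\theta,\pi/2-\theta)$, so that $u\ge c/n$. We shall condition so that $K'$ becomes a linear form in independent signs. This is a standard device in local limit theory; see, for example, Gilmer and Kopparty (2016). The work lies in deriving, from the bound on $\Delta$ alone, that the coefficients are well spread.

*Step 1: two inequalities.* For distinct random entries put $a_{vj}=E|h_v(\varepsilon_j)|$. We claim that
$$a_{vj}+a_{jv}\ge1,\qquad A_{vjv'}\ge\tfrac14a_{vj}a_{v'j}\quad(v<j<v').\tag{16}$$

The continuous function $h_vh_j$ tends to $1$ at both ends of the line and vanishes somewhere, so its total variation is at least $2$. That variation is at most $\int|h_v|\,dh_j+\int|h_j|\,dh_v=2(a_{vj}+a_{jv})$. This proves the first inequality.

For the second, put $H_x=1\{\varepsilon_j>x\}-P(\varepsilon_j>x)$. Condition 1 gives $h_v(\varepsilon_j)=2\int H_x\,dF_v(x)$. For $x\le x'$,
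$$EH_xH_{x'}=F_j(x)(1-F_j(x'))\ge\tfrac14E|H_x|\,E|H_{x'}|.$$
The resulting inequality is symmetric in $x$ and $x'$. Integrate it with respect to $dF_v(x)\,dF_{v'}(x')$ and use $2\int E|H_x|\,dF_v(x)\ge a_{vj}$. This proves (16).

*Step 2: choice of blocks.* Put $p_j=\sum_{v<j}a_{vj}$ and $q_j=\sum_{v>j}a_{vj}$, with sums over the random entries. By (16), $\sum_jp_jq_j\le\Delta$, and the sum of $p_j+q_j$ over any $r$ random positions is at least $\binom r2$. So at most $m/100$ positions have $p_jq_j>100\Delta/m$, and at most $m/25+1$ have $p_j+q_j<m/50$. At least $0.95m-4$ positions therefore satisfy
$$\min(p_j,q_j)\le d:=10^4\Delta/m^2 .$$
Reversing the sequence and negating its entries preserves $K'$ and interchanges $p$ with $q$. We may thus assume that at least $0.47m$ positions have $p_j\le d$.

Put $\ell=\max(1,\lceil\Delta n^{-15/8}\rceil)$. The assumptions on $\theta$ give
$$d/\ell=O(n^{-1/8}),\qquad \ell=O(n^{7/8}),\qquad u\ell\le u+n^{-1/8}.\tag{17}$$
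List the positions with $p_j\le d$ in increasing order. Cut the list into blocks $J_1,\dots,J_M$ of size $\ell$, discarding the remainder. Then $0.45m\le M\ell\le m$ and $M\ge cn^{1/8}$. From each block $J_s$ choose a uniformly random representative $j_s$, independently of one another and of the errors.

*Step 3: a chain of nested intervals.* Represent each random entry as
$$\varepsilon_j=F_j^{-1}\big((1+e_j\xi_j)/2\big),$$
where the $e_j$ are fair signs, the $\xi_j$ are uniform on $(0,1)$, and all are independent. Let $I_j$ be the open interval between the two values of $\varepsilon_j$ that are possible given $\xi_j$. A fixed $x$ lies in $I_j$ with probability $1-|h_j(x)|$. For $v\neq j$ it follows that
$$P(\varepsilon_v\notin I_j)=a_{jv},\qquad P(\overline{I_v}\not\subset I_j)\le2a_{jv},\qquad P(\varepsilon_v\in I_j)\le a_{vj}.\tag{18}$$
The last bound holds because the mass $F_v(I_j)$ is half the difference of the values of $h_v$ at the two ends of $I_j$.

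Changing $r$ entries changes $K'$ by at most $2nr$. This gives the following comparison.

(∗) Given the choice of representatives and all other entries, the $\widetilde P$-law of any $r$ pairs $(\xi_j,e_j)$ has density at most $e^{2n\lambda r}\le2^r$ with respect to their $P$-law.

Fix $\eta=10^{-4}$ and call the following events bad:

1. for a block $s$, the event $\sum_{v<j_s}F_v(I_{j_s})>\eta\ell$, with the sum over random entries;
2. for a block $s<M$, the event $\sum_{v\in J_{s+1}}(1-F_v(I_{j_s}))>\eta\ell$;
3. for two blocks $s<s'$, the event $\overline{I_{j_{s'}}}\not\subset I_{j_s}$.

Each bad event depends only on the pairs $(j_s,\xi_{j_s})$ of the one or two blocks indexing it. Under $P$, these pairs are independent over $s$.

By (18), the sums in 1 and 2 have expectation at most $d$, and the probabilities in 3 add up to at most $2dM/\ell$. By Markov's inequality and (17), the probabilities of all bad events add up to a number $\nu\le4dM/(\eta\ell)=o(M)$.

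Take $r=\lceil\eta M\rceil$. By a union bound and (∗), the $\widetilde P$-probability that $r$ bad events with disjoint sets of blocks occur is at most $(4\nu)^r/r!\le e^{-\eta M}$. Outside this event, remove the blocks of a maximal disjoint family of bad events that occur, chosen by a fixed rule. This leaves a set $\mathcal C\subset\{1,\dots,M\}$ with $|\mathcal C|\ge(1-2\eta)M$, within which no bad event occurs. The set $\mathcal C$ depends only on the pairs $(j_s,\xi_{j_s})$, and the intervals $I_{j_s}$, $s\in\mathcal C$, decrease strictly.

For $s\in\mathcal C$ and any position $v$, with entry $y_v$, define
$$\chi_v(s)=\operatorname{sgn}(v-j_s)\,1\{y_v\in I_{j_s}\},\qquad \gamma_s=\sum_v\chi_v(s).$$
Condition on everything except the signs $e_{j_s}$, $s\in\mathcal C$. By the nesting, the comparison of two of the corresponding entries depends only on the sign of the earlier one. Therefore
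$$K'=\text{const}-\sum_{s\in\mathcal C}\gamma_se_{j_s},\tag{19}$$
and the $\chi_v(s)$ do not depend on these signs.

*Step 4: most entries are regular.* Call a position $v$ irregular if either

* $\chi_v(s)=-1$ for some $s\in\mathcal C$, or
* $v\in J_{s'}$ and $\chi_v(s)\ne1$ for some $s\in\mathcal C$ with $s<s'$.

The representatives $j_s$, $s\in\mathcal C$, are regular. For regular $v$, the function $\chi_v$ is nonincreasing on $\mathcal C$ with values in $\{0,1\}$. For every $v$, its values appear in the order $1,-1,0$, some possibly absent, so its total variation is at most $3$.

Let $R$ be the number of irregular positions, and condition on the pairs $(j_s,\xi_{j_s})$. Set aside the three constants, the representatives of removed blocks, and the blocks immediately following removed blocks. These make up at most $3+4\eta M\ell$ positions.

Any other position $v$ that is not a representative can be irregular only if, for some $s\in\mathcal C$, either $v<j_s$ and $\varepsilon_v\in I_{j_s}$, or $v\in J_{s+1}$ and $\varepsilon_v\notin I_{j_s}$. Under $P$, these events are conditionally independent over $v$. Their probabilities add up to at most $2\eta M\ell$, because no bad event of type 1 or 2 occurs in $\mathcal C$. By (∗), at least $r=\lceil12\eta M\ell\rceil$ of them occur with conditional $\widetilde P$-probability at most $(4\eta M\ell)^r/r!\le e^{-\eta M}$.

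Hence, with $\widetilde P$-probability at least $1-2e^{-\eta M}$,
$$|\mathcal C|\ge(1-2\eta)M\qquad\text{and}\qquad R\le17\eta M\ell.\tag{20}$$
This event does not depend on the signs in (19).

*Step 5: the coefficients are spread out.* Assume (20). Let $r$ be an integer with $1\le r\le M/100$, and suppose that $r\ge2$ or $\ell=1$. At least $0.98M$ values of $s$ have both $s$ and $s+r$ in $\mathcal C$. For these put $g_s=\gamma_s-\gamma_{s+r}$.

Each step between consecutive elements of $\mathcal C$ is spanned by at most $r$ of the pairs $(s,s+r)$. The bounds on total variation therefore give
$$\sum_s|g_s|\le r(m+2R)\le2.23\,rM\ell.$$
So $g_s\ge3r\ell$ for at most $0.75M$ values of $s$.

In the other direction, $j_{s+r}$ and every regular position in $J_{s+1},\dots,J_{s+r-1}$ contribute $1$ to $g_s$. All other regular positions contribute at least $0$. Thus
$$g_s\ge(r-1)\ell+1-R_s\ge r\ell/2-R_s,$$
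where $R_s$ is the number of irregular positions in those $r-1$ blocks plus $\sum_{v\text{ irregular}}|\chi_v(s)-\chi_v(s+r)|$. Since $\sum_sR_s\le4rR$, we have $R_s>r\ell/4$ for at most $16R/\ell\le0.03M$ values of $s$. Consequently, at least $0.2M$ values of $s$ satisfy
$$r\ell/4\le g_s<3r\ell.\tag{21}$$

We now choose $r$.

* If $u\ge1/20$, then $\Delta\le20n^{7/4}$, so $\ell=1$. Take $r=1$. Then (21) means $g_s\in\{1,2\}$, and so $|\sin\theta g_s|\ge c$.
* If $u<1/20$, take $r=\lfloor\min\{1/(6u\ell),M/100\}\rfloor$. By (17), $r\ge2$. Since $uM\ell\ge c$, (21) gives $c\le2ug_s\le1$. Hence $|\sin\theta g_s|\ge\frac12|\sin2\theta g_s|=\frac12\sin2ug_s\ge c$.

As $|\sin\theta g_s|\le|\sin\theta\gamma_s|+|\sin\theta\gamma_{s+r}|$, in both cases
$$\sum_{s\in\mathcal C}\sin^2\theta\gamma_s\ge cM .$$

Finally, $|\gamma_s|\le n$, so (7) applies to each sign in (19). Together with (20), this yields
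$$|\widetilde Ee^{\mathrm i\theta K'}|\le2e^{-\eta M}+e^{-cM}\le n^{-4},$$
because $M\ge cn^{1/8}$. ∎
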